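# Job Shop Scheduling with a Nearly Logarithmic Guarantee Independent of the Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the general job shop problem, in which a job has at most $\mu$ operations and may return to a machine any number of times. We give a randomized algorithm, with polynomial expected running time, that finds a non-preemptive schedule of length within a factor $2^{O(\log^*\mu)}\log\mu$ of the optimum. The guarantee does not depend on the number of machines $m$, the number of jobs, or the processing times. It improves the bound $O(\log^2(m\mu)/\log\log(m\mu))$ of Shmoys, Stein and Wein and the bound $O(\log^2(m\mu)/(\log\log(m\mu))^2)$ of Goldberg, Paterson, Srinivasan and Sweedyk. If preemption is allowed, or if all operations have the same length, the guarantee becomes $2^{O(\log^*\mu)}$.

**Key Words:** scheduling, approximation algorithms, heaps of pieces, Lovász Local Lemma

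## 1 Introduction

An instance of *job shop scheduling* has $m$ machines and $n$ jobs. Each job is a list of at most $\mu$ operations, to be carried out in order, and each operation occupies a prescribed machine for a prescribed time. The goal is to finish all jobs as early as possible, and $C^*_{\max}$ denotes the length of an optimal schedule. Shmoys, Stein and Wein [15] showed how to find a schedule of length $O(\frac{\log^2(m\mu)}{\log\log(m\mu)}C^*_{\max})$. Our main result removes almost a full logarithmic factor from this bound, and removes $m$ altogether.

**Theorem 1.1** There is a randomized algorithm for job shop scheduling that runs in expected polynomial time and always returns a non-preemptive schedule of length at most
$$2^{O(\log^*\mu)}\cdot\min\{h,\log\mu\}\cdot C^*_{\max}.$$
Here $h$ is the number of distinct values of $\lceil\log p\rceil$ as $p$ ranges over the positive operation lengths.

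We now fix the model. A machine handles one operation at a time, and an operation cannot start before its predecessor in the job has finished. In a *non-preemptive* schedule an operation runs without interruption, whereas in a *preemptive* schedule it may be suspended and resumed. Logarithms are binary, $\mu\ge2$, and $\log^*\mu$ is the number of times the logarithm must be applied to $\mu$ to reach a value of at most 1.

Let $P_{\max}$ be the largest total length of a job and $\Pi_{\max}$ the largest total load of a machine. Then $B=\max\{P_{\max},\Pi_{\max}\}$ is a lower bound on the optimum in both models. We prove our job shop bounds with $B$ in place of $C^*_{\max}$.

Most earlier guarantees descend from the random delays of Leighton, Maggs and Rao [11]. They showed that length $O(B)$ is achievable when all operations have unit length and the shop is *acyclic*, meaning that no job visits a machine twice. For acyclic shops with integer lengths, Feige and Scheideler [7] proved that length $O(B\log B\log\log B)$ is achievable, and Czumaj and Scheideler [6] gave an algorithm with ratio $O(\log^{1+\delta}B)$ for each fixed $\delta>0$. Recently Ma, Hu, Chen, Lin and Zhang [12] obtained a deterministic $O(\log m)$-approximation for flow shops.

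For general job shops, the best published ratio that we know of is $O(\log^2(m\mu)/(\log\log(m\mu))^2)$, due to Goldberg, Paterson, Srinivasan and Sweedyk [8]. For the preemptive problem, Bansal, Kimbrel and Sviridenko [2] achieved $O(\log m/\log\log m)$. In that model we prove the following.

**Theorem 1.2** There is a randomized algorithm for job shop scheduling that runs in expected polynomial time and always returns a preemptive schedule of length at most $2^{O(\log^*\mu)}B$.

On the negative side, Mastrolilli and Svensson [13] gave the first superconstant hardness results. Ma et al. [12] showed that, unless $\mathcal P=\mathcal{NP}$, every deterministic polynomial-time algorithm for flow shops has ratio $\Omega(\log m)$. Since $\mu=m$ in a flow shop, our randomized guarantee is within a factor $2^{O(\log^*\mu)}$ of this deterministic lower bound.

Our method combines several known ideas. We replace random delays by a discrete analogue of a preemptive last-come-first-served queueing network. Such networks have product-form equilibria even when routes revisit a server [3, 9]. We describe the states by Viennot's heaps of pieces [17], using a decomposition into pyramids as in Abbes and Jugé [1] and a Lyndon factorization in the spirit of Lalonde [10]. As in Beck's algorithm [4], the jobs that fail are split into small sets and treated again. We bound the size of these sets with the algorithm of Moser and Tardos [14].

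The constants in our bounds are very large, and we have not tried to reduce them or the running time. In the usual way, cutting off and repeating the algorithm gives a polynomial worst-case running time and success with high probability.

## 2 The Basic Algorithm

This section treats unit-length operations. Because the algorithm fuses several jobs into one, it works in a slightly larger model.

A *job* is now a sequence of *steps*, and a step is a possibly empty set of machines. The *load* of a machine is the number of steps that contain it. A *schedule* gives strictly increasing positive integer times to the steps of each job. Its *congestion* is the largest number of steps that share both a time and a machine, and it is *valid* if its congestion is at most 1.

In an *$(L,K)$-instance*, each job has at most $L$ steps, each step has at most $K$ machines, and each load is at most $L/K^3$. We always have $K\ge2^{128}$. If $L<K^3$, all steps are empty and there is a valid schedule of length at most $L$. We therefore assume $L\ge K^3$ in Sections 2.1–2.3. Running times in this section are polynomial in $L$ and the size of the instance.

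Two jobs are *adjacent* if they use a common machine, and distances between jobs refer to this graph. Its degree is at most $L^2/K^2$, so at most $L^{2\rho}$ jobs lie within distance $\rho$ of a given job.

The algorithm has three parts.

1. Schedule most jobs in time $O(L)$, so that any given $y$ jobs all fail with probability at most $2^{-Ky}$.
2. Partition the failed jobs into small groups that interact only weakly, and schedule each group recursively.
3. Fuse each scheduled group into one job. Groups of comparable size then form an instance with a much larger value of $K$, which is also scheduled recursively.

### 2.1 Random Heaps

Let $W=\lceil L/K\rceil\le 2L/K$. Pad each job with empty steps and cut it into $K$ *segments* of $W$ steps. Give each segment its own ordered list of $2W$ *letters*, two consecutive letters for each step.

Two letters *clash* if they belong to the same segment or their steps share a machine. In particular, each letter clashes with itself. A letter clashes with at most $2W+2L/K^2\le4W$ letters. Put
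$$d=4W,\qquad \epsilon=2^{-12},\qquad \theta=\frac{\epsilon}{4d}.$$

A *heap* is a finite word, taken up to exchanges of adjacent letters that do not clash. The occurrences of letters in a heap $H$ are its *pieces*, and $|H|$ is their number. A piece is *below* every later piece with which it clashes, and we extend this relation transitively.

Heaps are multiplied by concatenation, and this product is cancellative. Left factors correspond to downward closed sets of pieces [17]. A piece is *on top* if no later piece clashes with it. A *pyramid* is a heap with exactly one piece on top, called its *apex*.

**Lemma 2.1** At most $(4d)^{y-1}$ pyramids with $y$ pieces have a given letter as apex. At most $y(4d)^{y-1}$ pyramids with $y$ pieces contain a given letter.

*Proof:* Define the depth of a piece as the length of a longest chain from it to the apex. Of two clashing pieces, the earlier is deeper. Thus pieces of equal depth carry distinct letters, and listing the pieces by decreasing depth recovers the pyramid.

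Every piece other than the apex clashes with a piece whose depth is smaller by one. Fix an order on all letters, use it to choose one such piece as the parent, and use it again to order siblings. The result is an ordered rooted tree in which adjacent nodes clash, and this tree determines the pyramid. Given the root, the tree has a code consisting of $2(y-1)$ bits for its shape and $y-1$ numbers in $\{1,\dots,d\}$ for its letters. This gives the first bound.

For the second bound, root the tree at an occurrence of the given letter and mark the apex. ■

Write the letters in the fixed order as $a_1,a_2,\dots$. An *$e$-pyramid* is a pyramid with apex $a_e$ whose other pieces all have indices greater than $e$.

Every heap is uniquely a product $Q_1Q_2\cdots$ in which $Q_e$ is a finite sequence of $e$-pyramids. Indeed, let $a_e$ be the first letter of the alphabet that occurs in the heap. The first pyramid must consist of the pieces at or below the first occurrence of $a_e$. We cancel this pyramid and repeat.

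Order the $e$-pyramids by their codes and view $Q_e$ as a word over them. The Chen–Fox–Lyndon theorem [5] states that every word over an ordered alphabet is uniquely a nonincreasing product of Lyndon words. (A Lyndon word is a nonempty word that is lexicographically smaller than each of its proper nonempty suffixes.) Call the Lyndon words over the $e$-pyramids, for all $e$, *blocks*.

Each block is a pyramid, and distinct blocks are distinct heaps. Every heap is uniquely a product of blocks in a fixed order, and the multiplicities may be any nonnegative integers with finite sum.

By Lemma 2.1, the sum of $\theta^{|Y|}$ over all blocks $Y$ is finite. Hence there is a probability distribution $\pi$ on heaps with $\pi(H)$ proportional to $\theta^{|H|}$. Under $\pi$, the multiplicities of the blocks are independent geometric variables, and $Y$ occurs with probability $\theta^{|Y|}$.

Call a block *long* if it has more than $L^5$ pieces. Let $\pi'$ be the distribution obtained from $\pi$ by deleting the long blocks.

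**Lemma 2.2**

(a) For any set $X$ of segments, the probability under $\pi$ that each of them has a piece in the heap is at most $(4\epsilon)^{|X|}$.

(b) One can sample from $\pi'$ in expected polynomial time, using separate random choices for each apex letter.

*Proof:* (a) Choose one piece from each segment of $X$. The pieces at or below these form a left factor $P$ with $|P|\ge|X|$. Take the chosen pieces in turn, each time removing what remains at or below the current one. This writes $P$ as a product with one factor for each segment of $X$. Each factor is empty or is a pyramid with its apex in that segment.

By cancellation, a fixed $P$ is a left factor with probability $\theta^{|P|}=(2\epsilon)^{|P|}(8d)^{-|P|}$. So the probability in question is at most
$$(2\epsilon)^{|X|}\Bigl(1+2W\sum_{y\ge1}(4d)^{y-1}(8d)^{-y}\Bigr)^{|X|}\le(4\epsilon)^{|X|}.$$

(b) For each $e$, repeat the following trial until it first fails. Choose each $y\in\{1,\dots,L^5\}$ with probability $2^{-y}$, and fail with the remaining probability. Choose one of the $(4d)^{y-1}$ codes uniformly. If it is the code of an $e$-pyramid, output that pyramid with probability $(2\epsilon)^y/(4d)$. In all other cases the trial fails.

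A trial outputs each $e$-pyramid $P$ with $|P|\le L^5$ with probability exactly $\theta^{|P|}$, and it fails with probability at least $1/2$. The probability of any sequence of these pyramids is therefore proportional to $\theta$ raised to its total number of pieces. Its Lyndon factors consequently have independent multiplicities, with the same distributions as under $\pi$. Every block with apex $a_e$ that is not long is a possible factor. It remains to compute the factorization and delete the long blocks. ■

### 2.2 Scheduling Most of the Jobs

Greedily color the segments with at most $L^2$ colors, so that distinct segments sharing a machine have different colors. A *round* visits every segment once, in a fixed order sorted by color. A visit to a segment $S$ changes the current heap as follows.

- With probability $\theta/(1+\theta)$, append the first letter of $S$. We call this an *arrival*.
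- Otherwise, if a piece of $S$ is on top, remove it and append the next letter of $S$. If the removed piece was the last letter of $S$, append nothing.

At most one piece of $S$ can be on top, so the rule is well defined. Each arrival creates a *copy* of $S$, which moves through the letters of $S$ in order. The copy *performs* a step when it moves from the first letter of that step to the second.

A *phase* draws a heap from $\pi'$ and runs $T=10/\theta$ rounds. Note that $T\le2^{21}L/K\le L$. A segment *succeeds* if it has an arrival during the phase and has no piece in the final heap. In that case some copy has performed all of its steps in order.

We assign each random choice to a job. The coins of a visit belong to the job of the visited segment, and the choices for the apex $a_e$ belong to the job of that letter.

**Lemma 2.3** A phase has the following properties.

(a) Steps performed in the same round have no machine in common.

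(b) The success of a segment depends only on the choices of jobs within distance $2L^5$ of its job.

(c) For any set $X$ of segments, the probability that all of them fail is at most $8^{-|X|}$.

*Proof:* (a) Suppose that $S$ and then $S'$ perform steps in one round. The piece of $S'$ was already in the heap when $S$ was visited. The letter appended by $S$ therefore comes after that piece, and it remains in the heap for the rest of the round. Since the piece of $S'$ is on top when $S'$ is visited, the two do not clash. They represent the two steps performed, so those steps are disjoint.

(b) Whether a piece of $S$ is on top depends only on the restriction of the heap to $S$ and the segments sharing a machine with it. The outcome of a visit to $S$ is thus determined by its coin, this restriction of the initial heap, and the outcomes of earlier visits to these segments.

Each such earlier visit has an earlier (round, color) pair, and there are at most $L^2T\le L^3$ pairs. By induction, the success of $S$ is determined by the coins of the jobs within distance $L^3$ of its job, together with the restriction of the initial heap to their letters. Call these letters *near* $S$.

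In a block that is not long, every letter belongs to a job within distance $L^5$ of the job of the apex. Since $L^3+L^5\le2L^5$, part (b) follows.

(c) We first check that a visit to $S$ preserves $\pi$. Fix a heap $H$, and let $z$ be the last letter of $S$. The transition from $Hz$ to $H$ contributes $\pi(H)\theta/(1+\theta)$ to the new probability of $H$. Exactly one other transition leads to $H$:

- If no piece of $S$ is on top of $H$, it is the transition that leaves $H$ unchanged.
- If $H=H'a$, where $a$ is the first letter of $S$, it is an arrival at $H'$.
- If $H=H'a$, where $a$ follows the letter $b$ in $S$, it is the move from $H'b$.

In each case the contribution is $\pi(H)/(1+\theta)$. The two contributions add up to $\pi(H)$.

Suppose for the moment that the phase starts from $\pi$. Then the final heap also has distribution $\pi$. A segment has no arrival with probability $(1+\theta)^{-T}\le2^{-10}=4\epsilon$, independently of the other segments.

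If all of $X$ fail, then $X$ splits into a set of segments without arrivals and a set of segments present at the end. One of the two has at least $|X|/2$ members. By Lemma 2.2(a), all of $X$ fail with probability at most
$$2^{|X|}(4\epsilon)^{|X|/2}=16^{-|X|}.$$

Now couple this run with the actual phase, by deleting the long blocks and using the same coins. Each segment has at most $4L\cdot L^{2L^3}\le2^{L^4}$ near letters. By Lemma 2.1, the sum of $\theta^{|Y|}$ over the long blocks $Y$ that contain one of them is at most
$$2^{L^4}\sum_{y>L^5}y\epsilon^y\le\frac12 .$$

Let $G$ be the event that no long block with a letter near a segment of $X$ occurs. Then $\Pr[G]\ge2^{-|X|}$. The event $G$ is independent of the actual phase, because it concerns only long blocks. When $G$ occurs, the same segments of $X$ fail in the two runs. So in the actual phase all of $X$ fail with probability at most $16^{-|X|}/\Pr[G]\le8^{-|X|}$. ■

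Put $c=2^{22}$.

**Lemma 2.4** In expected polynomial time one can choose a random set $F$ of jobs, and a valid schedule of length at most $cL$ for the other jobs, such that
$$\Pr[X\subseteq F]\le2^{-K|X|}$$
for every set $X$ of jobs. Whether a job lies in $F$ depends only on the choices of jobs within distance $2L^5$ of it.

*Proof:* Run $2K$ independent phases, with one unit of time for each round. In each phase, a job tries its first unfinished segment. If that segment succeeds, the job follows one complete copy of it, and otherwise the job waits. Let $F$ consist of the jobs that do not finish. By Lemma 2.3(a) the schedule is valid, and its length is at most $2KT\le cL$.

A job in $F$ has failed in at least $K$ phases. There are at most $4^{K|X|}$ ways to name $K$ phases for each job of $X$. The segments tried in a phase are determined by the earlier phases. Hence, by Lemma 2.3(c), all the named failures occur with probability at most $8^{-K|X|}$. A union bound gives the stated inequality, and Lemma 2.3(b) gives the last assertion. ■

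### 2.3 Grouping the Remaining Jobs

Define
$$k_0=32,\qquad k_{t+1}=2^{k_t},\qquad K_t=k_t^4,\qquad R_t=k_t^{16}.$$
Fix an $(L,K)$-instance with $K=K_r$ and $r\ge1$. The *class* of a nonempty set $X$ of jobs is the least $t>r$ with $|X|\le k_t^2$.

For a machine $i$ and an integer $\sigma\ge1$, let $U(i,\sigma)$ be the set of jobs with more than $L/2^\sigma$ steps containing $i$. For fixed $\sigma$, a job lies in at most $K2^\sigma$ of these sets. Since loads are at most $L$, we also have
$$|U(i,\sigma)|\le2^\sigma,\qquad\sum_{\sigma\ge1}2^{-\sigma}|U(i,\sigma)|\le2.\tag{1}$$

We define *groups* inductively. A single job is a group. Suppose that $q\ge2$ disjoint groups, all of the same class $t$, meet a set $U(i,\sigma)$ for which
$$2^\sigma\le R_t^q\qquad\text{and}\qquad|U(i,\sigma)|\le qR_t.\tag{2}$$
Then they can be *merged*, and their union is a group.

**Lemma 2.5** Each job lies in at most $2^{Ky/2}$ groups of size $y$.

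*Proof:* We prove the stronger bound $f(y)=2^{K(y-\sqrt y)/2}$ by induction. The case $y=1$ is clear.

Fix a job $v$, a class $t$ and an integer $q\ge2$, and write $R=R_t$. A group of size $y$ that contains $v$, and arises by merging $q$ groups of class $t$, is specified by the following choices.

- The sizes $y_1,\dots,y_q$ of the merged groups: at most $R^q$ choices.
- The first group, which is the one containing $v$: at most $f(y_1)$ choices.
- A job of the first group that lies in $U(i,\sigma)$: at most $R$ choices.
- The pair $(i,\sigma)$, given that job: at most $2KR^q\le R^{q+1}$ choices, by (2).
- One job of $U(i,\sigma)$ from each other group, listed in order of job index: at most $\binom{qR}{q-1}\le(6R)^{q-1}\le R^{2q-2}$ choices.
- The groups containing these jobs: at most $f(y_2)\cdots f(y_q)$ choices.

The total is at most $R^{4q}$ times the largest possible value of $\prod_jf(y_j)$.

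Let $y_0=\min_jy_j$. The expression $\sum_j\sqrt{y_j}-\sqrt{\sum_jy_j}$ increases in each variable, so it is at least $(q-\sqrt q)\sqrt{y_0}\ge q\sqrt{y_0}/4$.

Moreover, $K\sqrt{y_0}\ge640k_{t-1}=40\log R$. For $t=r+1$ this holds because $K=k_r^4$. For larger $t$ it holds because $y_0>k_{t-1}^2$.

It follows that $\prod_jf(y_j)\le f(y)R^{-5q}$. The pair $(t,q)$ therefore accounts for at most $f(y)R_t^{-q}$ groups. Since $\sum_{t>r}\sum_{q\ge2}R_t^{-q}\le1$, the induction is complete. ■

Given $F$, start from single jobs and merge until no merge is possible. Call the result a *final partition* of $F$. It can be found in polynomial time. For each $t$, $i$ and $\sigma\le\lceil\log L\rceil+1$, it suffices to test (2) on the collection of all current parts of class $t$ that meet $U(i,\sigma)$.

A job in a part of class $t$ is *heavy* on machine $i$ if it lies in $U(i,\log R_t)$. Otherwise it is *light* on $i$.

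**Lemma 2.6** In a final partition, the following hold for every class $t$ and machine $i$.

(a) At most one part of class $t$ has a job that is heavy on $i$.

(b) The jobs in parts of class $t$ that are light on $i$ have, in total, at most $L/K_t^3$ steps containing $i$.

*Proof:* Write $R=R_t$ and $\sigma_0=\log R$. By (1), two parts of class $t$ that meet $U(i,\sigma_0)$ could be merged. This proves (a).

Since no merge is possible, at most $\sigma+|U(i,\sigma)|/R$ parts of class $t$ meet $U(i,\sigma)$. Each of them has at most $k_t^2$ jobs. A light job that uses $i$ lies in $U(i,\sigma)\setminus U(i,\sigma-1)$ for some $\sigma>\sigma_0$, and then at most $2^{1-\sigma}L$ of its steps contain $i$. By (1), the total in (b) is at most
$$k_t^2L\sum_{\sigma>\sigma_0}2^{1-\sigma}\Bigl(\sigma+\frac{|U(i,\sigma)|}{R}\Bigr)\le\frac{k_t^2(2\sigma_0+8)}{R}\,L\le\frac{k_t^4}{R}\,L=\frac{L}{K_t^3}.\qquad■$$

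The next lemma bounds the sizes of the parts in terms of a local quantity. This is what makes the final guarantee independent of $m$ and $n$.

We use the following theorem of Moser and Tardos [14]. Consider finitely many events determined by independent variables. Suppose that numbers $x_E\in(0,1)$ satisfy
$$\Pr[E]\le x_E\prod_{E'}(1-x_{E'}),$$
where $E'$ ranges over the other events that share a variable with $E$. Then a procedure that repeatedly resamples the variables of any currently occurring event makes at most $\sum_Ex_E/(1-x_E)$ resamplings in expectation.

**Lemma 2.7** Let $N\ge2$ bound the number of jobs within distance $4L^5$ of any job. In expected polynomial time one can find a set $F$, a valid schedule of length at most $cL$ for the other jobs, and a final partition of $F$ whose parts have at most $\log N$ jobs each.

*Proof:* Take one variable for each job, consisting of all its choices in Lemma 2.4. For each group $X$ with $|X|>\log N$, let $E_X$ be the event $X\subseteq F$, and set $x_X=2^{(1-K)|X|}$. By Lemma 2.5, the sum of $x_X$ over those $X$ that contain a given job is at most
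$$\sum_{y>\log N}2^{(1-K/2)y}\le\frac1{2N}.$$

If $E_{X'}$ shares a variable with $E_X$, then $X'$ has a job within distance $4L^5$ of some $v\in X$. For each $v$, the values $x_{X'}$ of these groups sum to at most $1/2$. Consequently
$$x_X\prod_{X'}(1-x_{X'})\ge x_X2^{-|X|}=2^{-K|X|}\ge\Pr[E_X].$$

Compute $F$ and a final partition. If some part $X$ is too large, then $E_X$ occurs, so resample its variables and recompute. The expected number of resamplings is at most $n/2$, where $n$ is the number of jobs in the instance. An attempt limited to $n$ resamplings thus succeeds with probability at least $1/2$, and it takes expected polynomial time. We repeat until an attempt succeeds. ■

### 2.4 The Recursion

Let $g_1=c$, and let $g_j=2\sum_{a=1}^{j-1}g_ag_{j-a}$ for $j\ge2$. Then $g_j$ is $2^{j-1}c^j$ times the $(j-1)$st Catalan number. Hence $g_j\le A^j$, where $A=8c=2^{25}$.

For $1\le r<s$, call an $(L,K_r)$-instance *$s$-bounded* if it has at most $k_s^2$ jobs or satisfies $A^{s-r}L\le k_{s-2}$.

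**Lemma 2.8** For an $s$-bounded $(L,K_r)$-instance, one can construct a schedule with length at most $g_{s-r}L$ and congestion at most $g_{s-r}$.

*Proof:* We use induction on $s-r$, and may assume that $L\ge K_r^3$.

If $s=r+1$, the second alternative in the definition is impossible, so there are at most $k_{r+1}^2=4^{k_r}$ jobs. The set $F$ of Lemma 2.4 is nonempty with probability at most $4^{k_r}2^{-K_r}\le1/2$. We repeat until it is empty.

Now let $s\ge r+2$. Lemma 2.7 applies with $N=k_s^2$. This is immediate under the first alternative. Under the second, it follows from
$$L^{8L^5}\le2^{L^6}\le2^{k_{s-1}}=k_s.$$
Every part has at most $2k_{s-1}\le k_{s-1}^2$ jobs, so its class $t$ satisfies $r<t<s$.

Fix such a class $t$. Each of its parts is a $t$-bounded $(L,K_r)$-instance. By induction, each part has a schedule with length at most $L'=g_{t-r}L$ and congestion at most $g_{t-r}$.

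Replace each part by one *fused* job with $L'$ steps. Step $\tau$ of the fused job contains machine $i$ exactly when some job of the part that is light on $i$ uses $i$ at time $\tau$.

A fused step has at most $k_t^2K_r\le K_t$ machines. By Lemma 2.6(b), the fused jobs load each machine by at most $L/K_t^3$. They therefore form an $(L',K_t)$-instance. This instance is $s$-bounded, since the number of jobs has not increased and $A^{s-t}L'\le A^{s-r}L$. By induction, it has a schedule with length at most $g_{s-t}L'$ and congestion at most $g_{s-t}$.

Now undo the fusion. An original step with time $\tau$ in the schedule of its part receives the time of step $\tau$ of the fused job. The order within each job is preserved.

Consider one machine at one time. Its light uses come from at most $g_{s-t}$ parts, and by Lemma 2.6(a) its heavy uses come from at most one part. Each part contributes at most $g_{t-r}$ steps. So the congestion is at most $2g_{t-r}g_{s-t}\le g_{s-r}$.

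Finally, run the schedule of the jobs outside $F$ and the schedules of the classes one after another. The total length is at most
$$\Bigl(c+\sum_{t=r+1}^{s-1}g_{t-r}g_{s-t}\Bigr)L\le g_{s-r}L.\qquad■$$

**Theorem 2.9** Consider a job shop with unit-length operations in which all job lengths and machine loads are at most an integer $D\ge2$. A valid schedule of length $2^{O(\log^*D)}D$ can be found in expected time polynomial in $D$ and the size of the instance.

*Proof:* The shop is an $(L,K_1)$-instance with $L=K_1^3D$. Let $t=\log^*D+1$ and $s=t+3$. Then $D\le k_t$. Since $t\ge2$, we also have $A^{t+2}K_1^3=2^{25t+434}\le k_t$. Thus
$$A^{s-1}L\le k_t^2\le k_{s-2},$$
and the instance is $s$-bounded.

Lemma 2.8 gives a schedule with length at most $gL$ and congestion at most $g$, where $g=g_{s-1}=2^{O(\log^*D)}$. Every step uses a single machine. Replacing each unit of time by $g$ units therefore gives a valid schedule of length at most $g^2L$.

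It remains to bound the running time. The immediate subcalls of a call contain, in total, at most twice as many jobs as the call itself. The recursion has depth less than $s$, so there are at most $2^sn$ calls. In each call the length parameter is at most $A^sL$, and there are no new machines. Large values $k_t$ need not be computed, since they are only compared with polynomially bounded quantities. Each call thus does an expected polynomial amount of work. ■

## 3 Reducing the Problem

We now allow arbitrary operation lengths. We first round the instance so that Theorem 2.9 applies with $D=3\mu$, and then remove the preemptions that this introduces.

Rounding to powers of two and giving each length its own intervals of time goes back to [15]. Our unit of time and our ordering of the intervals are those used for flow shops in [12]. The batching of short operations follows the rounding of Shmoys and Tardos [16].

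### 3.1 Reducing to Unit-Length Operations

Scale time so that $B=\mu$. An operation is *short* if its length is at most 1, and *long* otherwise. Round each short operation up to 1, and each long operation up to a power of two.

On each machine, sort the short operations by nonincreasing original length. Cut this list into *batches* of $\mu$ operations, of which the last may be smaller. Move each batch to a new machine of its own, and leave the long operations where they are. We call the result the *rounded instance*.

**Lemma 3.1** In the rounded instance, all job lengths and machine loads are at most $3\mu$. Moreover, any set of short operations of one original machine that includes at most one operation from each batch has total original length at most 2.

*Proof:* A length $p$ is rounded to at most $2p+1$, so each job has length at most $3\mu$. An old machine has load at most $2\mu$, and a new machine has load at most $\mu$.

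For the second assertion, the operation from the first batch has length at most 1. Each of the others is no longer than the average length in the preceding batch. These averages sum to at most $\Pi_{\max}/\mu\le1$. ■

Split the rounded operations into unit operations and apply Theorem 2.9. This gives a preemptive schedule of the rounded instance, with preemptions at integer times, of length
$$C=2^{O(\log^*\mu)}B.$$

*Proof of Theorem 1.2:* Replace each unit of time by three units. In the first, each original machine works on its long operation. In the other two, it carries out the short operations scheduled for that unit on its batch machines. These fit by Lemma 3.1. The resulting schedule has length at most $3C$. ■

### 3.2 Removing Preemptions

For a power of two $p\ge1$, a *$p$-slot* is an interval $[ap,(a+1)p)\subseteq[0,3C)$ with $a$ an integer.

**Lemma 3.2** In polynomial time one can assign a $p$-slot to each operation of rounded length $p$, so that:

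(a) the slots of each job are disjoint and in the correct order;

(b) no two operations on the same machine of the rounded instance receive the same slot.

*Proof:* Stretch the preemptive schedule of the rounded instance by a factor of 3. The *window* of an operation runs from its start to its completion. An operation of rounded length $p$ now receives $3p$ units of processing, so its window contains a nonempty run of consecutive $p$-slots. Any choice of slots within the windows satisfies (a).

For (b), fix a machine and a length $p$. We verify Hall's condition. Take any set of the corresponding operations, and split the union of their available slots into maximal runs of consecutive slots. The slots of each operation lie within one run.

If a run has $q\ge1$ slots, the windows of its operations lie in an interval of length $(q+2)p$. The machine gives each of these operations $3p$ units of processing in that interval. There are thus at most $(q+2)/3\le q$ of them. Hall's condition holds, and bipartite matching finds the assignment. ■

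Since $B\le C^*_{\max}$, the next result implies Theorem 1.1.

**Theorem 3.3** For any job shop instance, a non-preemptive schedule of length at most $2^{O(\log^*\mu)}\min\{h,\log\mu\}\,B$ can be found in expected polynomial time.

*Proof:* List the distinct slots used in Lemma 3.2 in order of their left endpoints, breaking ties arbitrarily. Process them one after another. When a slot is processed, each original machine carries out its operations assigned to that slot, without interruption and with their original lengths.

By Lemma 3.2(a), successive operations of a job lie in slots with strictly increasing left endpoints. The schedule is therefore feasible.

If $p\ge2$, each machine has at most one operation in a $p$-slot, so the slot takes time at most $p$. By Lemma 3.1, a 1-slot takes time at most 2. The slots of any one length thus take total time at most $6C$.

There are at most $\log\mu+2$ rounded lengths. There are also at most $2h+1$, since scaling maps each interval $(2^{a-1},2^a]$ into at most two intervals of this form. The total length is at most $6C\min\{2h+1,\log\mu+2\}$. ■

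**Corollary 3.4** If all operations have the same length, a non-preemptive schedule of length $2^{O(\log^*\mu)}B$ can be found in expected polynomial time.

## 4 Applications to Related Problems

### 4.1 Packet routing along walks

Consider store-and-forward routing with unbounded queues, in which each edge carries one packet per time step. Suppose that each packet has a prescribed walk, which may repeat edges. Packets are then jobs and edges are machines, so Corollary 3.4 applies. Starting every operation as early as the resulting order permits makes all times integral.

**Corollary 4.1** Suppose that each walk has at most $D$ edges, where $D\ge2$, and that each edge is traversed at most $\Pi$ times in total. A routing schedule of length $2^{O(\log^*D)}(\Pi+D)$ can be found in expected polynomial time.

### 4.2 Dag shops and chains on unrelated machines

In a *dag shop with identical copies of machines*, the operations of a job are partially ordered, and no two of them may run at once. Each operation may use any machine of a given type.

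In the problem $R|chain|C_{\max}$, each task may run on any machine, for a time that depends on the machine. The precedence constraints form disjoint chains.

Sections 4.2 and 4.3 of [15] convert an instance of either problem, in polynomial time, into a job shop with $B=O(C^*_{\max})$. Every schedule of that job shop is feasible for the original instance. The conversions only choose a machine for each operation or task and a linear order within each job. A chain becomes a job with one operation per task. Theorem 3.3 therefore gives the following.

**Theorem 4.2** Both problems have randomized $2^{O(\log^*\mu)}\log\mu$-approximation algorithms with polynomial expected running time. Here $\mu\ge2$ bounds the number of operations in a job or, respectively, the number of tasks in a chain.

## 5 Conclusions and Open Problems

For general job shops, we have shown that the lower bound $B$ can be approached within a factor that is nearly logarithmic in $\mu$ and independent of the numbers of machines and jobs. The logarithm arises only when preemptions are removed, and the factor $2^{O(\log^*\mu)}$ comes from the recursion of Lemma 2.8. We leave two questions open.

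- Does every job shop have a preemptive schedule of length $O(B)$, and can one be found efficiently? By Section 3, such an algorithm would give an $O(\log\mu)$-approximation without preemption.
- Can our algorithm be derandomized? The obstacle is that the failure of a job depends on the random choices in a large neighborhood, and we do not know how to compute the relevant conditional probabilities.

## References

[1] S. Abbes and V. Jugé. Uniform generation of large traces. arXiv:2410.01332, 2024.

[2] N. Bansal, T. Kimbrel, and M. Sviridenko. Job shop scheduling with unit processing times. *Mathematics of Operations Research*, 31:381–389, 2006.

[3] F. Baskett, K. M. Chandy, R. R. Muntz, and F. G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *Journal of the ACM*, 22:248–260, 1975.

[4] J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 2:343–365, 1991.

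[5] K. T. Chen, R. H. Fox, and R. C. Lyndon. Free differential calculus, IV. The quotient groups of the lower central series. *Annals of Mathematics*, 68:81–95, 1958.

[6] A. Czumaj and C. Scheideler. A new algorithmic approach to the general Lovász local lemma with applications to scheduling and satisfiability problems. In *Proceedings of the 32nd ACM Symposium on Theory of Computing*, 2000.

[7] U. Feige and C. Scheideler. Improved bounds for acyclic job shop scheduling. *Combinatorica*, 22:361–399, 2002.

[8] L. A. Goldberg, M. Paterson, A. Srinivasan, and E. Sweedyk. Better approximation guarantees for job-shop scheduling. *SIAM Journal on Discrete Mathematics*, 14:67–92, 2001.

[9] F. P. Kelly. *Reversibility and Stochastic Networks.* Wiley, 1979.

[10] P. Lalonde. Lyndon heaps: an analogue of Lyndon words in free partially commutative monoids. *Discrete Mathematics*, 145:171–189, 1995.

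[11] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14:167–186, 1994.

[12] J. Ma, M. Hu, Y. Chen, G. Lin, and A. Zhang. Asymptotically tight approximability bounds for flow-shop scheduling and a 4/3 lower bound for open-shop scheduling. arXiv:2612.46012.

[13] M. Mastrolilli and O. Svensson. Hardness of approximating flow and job shop scheduling problems. *Journal of the ACM*, 58(5), Article 20, 2011.

[14] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), Article 11, 2010.

[15] D. B. Shmoys, C. Stein, and J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM Journal on Computing*, 23:617–632, 1994.

[16] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.

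[17] G. X. Viennot. Heaps of pieces, I: basic definitions and combinatorial lemmas. In *Combinatoire énumérative*, Lecture Notes in Mathematics 1234, pages 321–350. Springer, 1986.
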